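\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof That Spurious Local Minima Are Common\\ for Deep ReLU Networks and CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Liu states that, for any continuous loss and any data that no linear model fits, fully-connected ReLU networks with two hidden layers of width $2d_y$ have spurious local minima, and bigger networks have more of them. A companion theorem treats convolutional neural networks (CNNs). One short argument is given here for both. Three neurons single out one sample. A network that fits some samples exactly in this way, and predicts the best constant on the rest, is a local minimum. Singling out one more sample lowers the risk. No regularity of the loss and no external theorem is used, width $2$ suffices for every output dimension $d_y$, and the growth claim becomes quantitative.
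\end{abstract}

\section{Introduction}

Local search can stop at a local minimum of the empirical risk that is not global, so it matters when such spurious minima exist and how many there are. Liu \cite[Theorems 1 and 2]{Liu} gave a very general answer. For any continuous loss and data that cannot be fitted linearly, they exist in small fully-connected ReLU networks and CNNs, and their number grows with the network.

Liu's argument cuts the input space into polytopes, fits an affine map on each, and joins these maps by auxiliary pieces. The result is rewritten as a maximum of minima by a representation theorem \cite{TM} and implemented by trees of ReLU neurons. A perturbed product of weight matrices is then expanded to check local minimality.

In this paper, those steps are replaced by one formula, \eqref{spike}, and two one-line inequalities, \eqref{local} and \eqref{descent}. The point is that \emph{the network which beats one of our local minima is the next local minimum of the same family}. A single construction therefore yields local minimality, spuriousness and growth. For CNNs, only the formula has to be adapted. Three non-degeneracy conditions are used tacitly in \cite{Liu}. They are stated explicitly here, since the theorems are false if any one of them is deleted.

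Section 2 discusses earlier work, Section 3 fixes notation, and Section 4 shows the idea on five samples. The results are stated in Section 5 and proved in Section 6. Section 7 concludes.

\section{Related Work}

One line of work makes the network imitate the best affine predictor \cite{Yun,He,Ding,Goldblum}. The main labor there is to show that this local minimum is spurious. Yun et al.\ \cite{Yun} did so for one hidden layer and squared loss, and He et al.\ \cite{He} for any depth and continuously differentiable losses, by a separation lemma and a Taylor expansion. Christof and Kowalczyk \cite{CK} found a cleaner argument for affine and constant predictors, based on the universal approximation theorem. It allows much more general activations than ours, but needs a differentiable loss. Measuring a set of spurious minima by its dimension, as is done below, follows their paper.

A second line of work uses inactive neurons, and it is the closest to ours. For scalar squared loss, \'Swirszcz et al.\ \cite[Section 4]{Swirszcz} observed that an inactive layer gives a local minimum. They beat it by isolating one input with three first-layer neurons. The ability to isolate a sample also underlies Christof's results for squared loss \cite{Christof}. Local minima in which some samples are fitted and the others activate no neuron appear in an example in \cite{Swirszcz}, and in the analysis of the hinge loss by Laurent and von Brecht \cite{LvB}. Both mechanisms are borrowed from these works.

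Large numbers of local minima are also known for specially constructed data or targets \cite{Auer,Huang}.

Of these papers, only \cite{Liu} addresses the whole statement proved here. The present argument adds three things to that of \cite{Swirszcz}.
1.~A sample is isolated by a neuron of the \emph{last} hidden layer that is strictly inactive on all other samples. This makes the improved network a local minimum again, which gives the growth.
2.~Two first-layer neurons suffice, as the width $2d_y$ demands when $d_y=1$, and the form of the loss is irrelevant.
3.~The isolation only tests whether a nonnegative signal is zero, so it passes through convolution and pooling.

\section{Notations and Preliminaries}

\subsection{Notations}

Write $[N]=\{1,\dots,N\}$ and $\sigma(t)=\max(0,t)$, applied componentwise. The samples are $(x_i,y_i)\in\R^{d_x}\times\R^{d_y}$, $i\in[N]$. The loss of predicting $z\in\R^{d_y}$ when the label is $y_i$ is denoted by $\ell_i(z)\ge0$.

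\subsection{Deep ReLU Networks}

A fully-connected network with parameters $\theta=(W^l,b^l)_{l\in[L]}$ computes
\[
h^0=x,\qquad h^l=\sigma(W^lh^{l-1}+b^l)\quad(1\le l<L),\qquad F_\theta(x)=W^Lh^{L-1}+b^L .
\]
The argument of $\sigma$ at a neuron is its \emph{pre-activation}. The empirical risk is
\[
R(\theta)=\frac1N\sum_{i=1}^N\ell_i(F_\theta(x_i)).
\]

\subsection{Convolutional Neural Networks}

The entries of a layer are indexed by a channel $t$ and a position $p$. Each position has a window of positions in the previous layer, and the windows cover that layer. A convolutional layer has one filter $w^l_t$ per channel and computes
\[
h^l_{t,p}=\sigma\big(\langle w^l_t,h^{l-1}[p]\rangle+b^l_{t,p}\big),
\]
where the patch $h^{l-1}[p]$ lists the entries of all channels in the window of $p$. As in \cite[equation (4)]{Liu}, each neuron has its own bias; Remark 1 treats shared biases. A pooling layer takes the maximum or the mean of each channel over each window. A fully-connected layer is a convolutional layer with one position, whose channels are its neurons.

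A CNN starts with a convolutional layer and continues with any convolutional and pooling layers. It ends with fully-connected hidden layers and an affine output layer.

\subsection{Definitions: Spurious and Homogeneous Local Minima}

A point $\theta$ is a \emph{local minimum} if $R(\theta')\ge R(\theta)$ for all $\theta'$ near $\theta$. It is \emph{spurious} if also $R(\theta)>\inf R$.

The function $F_\theta$ is unchanged if the incoming weights and biases of a hidden neuron, channel or layer are multiplied by $a>0$ and its outgoing weights are divided by $a$. Points related by such rescalings are \emph{homogeneous}, and are counted only once. Points with different risks are never homogeneous.

\section{A Motivating Example}

Take the inputs $-2,-1,0,1,2$, the labels $y=x^2$ and the squared loss. The three-neuron network
\[
s_a(x)=\sigma\big(1-2\sigma(x-a)-2\sigma(a-x)\big)
\]
equals $1$ at the input $a$. At the other four inputs, its outer neuron has negative pre-activation. The predictors
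\[
2,\qquad \tfrac32+\tfrac52s_2,\qquad \tfrac23+\tfrac{10}3(s_2+s_{-2}),\qquad 1+3(s_2+s_{-2})-s_0
\]
have total losses $14>9>\frac23>0$. Each is a local minimum, for two reasons. The isolated samples have zero loss and cannot improve. The other samples see only the output bias, even after a small perturbation, and this bias is already the mean of their labels.

Adding one affine piece, as proposed for the smallest networks in \cite[Section 6.1.7]{Liu}, would not work for every continuous loss. Take the absolute loss, the inputs $-3,\dots,3$, the label $1$ at $0$, and the label $0$ elsewhere. A continuous two-piece function $f$ is affine on one side of $0$, say the right, so $f(0)=f(1)+f(2)-f(3)$. Its total loss is therefore at least $|1-f(0)|+|f(0)|\ge1$, which is the loss of the zero function. In contrast, $s_0$ fits these data exactly.

\section{Main Results}

\subsection{Assumptions}

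\noindent\textbf{Assumption 1 (data).} \emph{No affine map $f$ has $\sum_i\ell_i(f(x_i))=0$.}

\medskip
\noindent\textbf{Assumption 2 (non-degeneracy).} \emph{(i) The inputs are distinct. (ii) Each $\ell_i$ has infimum $0$. (iii) For each $S\subseteq[N]$, the function $\sum_{i\in S}\ell_i$ attains its minimum.}

\medskip
Assumption 1 is Liu's. Conditions (i) and (ii) are used in \cite[Section 6.1.6]{Liu}. In \cite[Section 6.1.2]{Liu} it is taken for granted that finitely many samples always have a best affine fit. Condition (iii) is that property for samples moved to a common input. It holds for every continuous loss that tends to infinity with $\|z\|$.

None of the three conditions can be deleted:
\begin{itemize}
\item[(i)] For two equal inputs with labels $\pm1$ and squared loss, $R=1+F_\theta(x_1)^2$. Varying the output bias shows that every local minimum is global.
\item[(ii)] For $\ell_i\equiv1$, every point is a global minimum.
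\item[(iii)] For softmax cross-entropy with a class that never occurs, lowering the output bias of that class always lowers $R$. There is no local minimum at all.
\end{itemize}

\subsection{Theorems}

For $T\subseteq[N]$, define
\[
r(T)=\frac1N\inf_{c\in\R^{d_y}}\sum_{i\notin T}\ell_i(c),\qquad \kappa=\min\{|T|:r(T)=0\}.
\]
Constants are affine, so the assumptions give $r(\emptyset)>0$, that is, $\kappa\ge1$. For squared or absolute loss and distinct labels, $\kappa=N-1$. Let $D$ be the number of weights of the network, not counting biases.

\begin{thm}\label{fc}
Let Assumptions 1 and 2 hold and let $m\ge1$. Consider a fully-connected ReLU network with at least two hidden layers, each of width at least $2m$.
\begin{itemize}
\item[(a)] There is a $D$-dimensional cube of spurious local minima, no two of which are homogeneous.
\item[(b)] Every positive value $r(T)$ with $|T|<m$ is the risk of a spurious local minimum. There are at least $\min(m,\kappa)$ different such values. For squared loss and Lebesgue-almost all labels, there are $\sum_{0\le k<\min(m,N-1)}\binom Nk$ of them.
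\end{itemize}
\end{thm}

\begin{thm}\label{cnn}
Under the same assumptions, (a) and (b) hold for every CNN that has at least one fully-connected hidden layer, at least $2m$ neurons in each such layer, and at least $2m$ filters in each convolutional layer.
\end{thm}

The existence claims of \cite[Theorems 1 and 2]{Liu} are the case $m=d_y$, and $m=1$ is already enough. The growth claims are not quantified in \cite{Liu}, and by (a) even the smallest network has infinitely many non-homogeneous spurious minima. Growth is therefore proved in two precise senses. The dimension in (a) grows without bound with width or depth. The number of risk levels in (b) grows with width until the construction fits all the data.

Part (a) uses Assumption 2(iii) only for $S=[N]$. It thus also covers softmax cross-entropy when every class occurs, since the vector of log class frequencies is then a best constant.

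The next result is a supplement, and is not needed for Theorems \ref{fc} and \ref{cnn}. It shows that the same device also handles affine and piecewise affine minima like those of \cite{Liu}, and activations other than ReLU.

\begin{thm}\label{pl}
Let the losses be continuous and let Assumptions 1, 2(i) and 2(ii) hold. Consider a fully-connected network with at least two hidden layers, whose activation $\phi$ is continuous, piecewise linear and not affine.
\begin{itemize}
\item[(a)] If all hidden widths are at least $d_y+1$, then every best affine fit to the data agrees on the inputs with a spurious local minimum.
\item[(b)] Let $H$ hyperplanes that avoid the inputs cut the samples into $P$ groups. Suppose that the groups have best affine fits $f_1,\dots,f_P$, with positive total loss. If all hidden widths are at least $2(Pd_y+H+1)$, then some spurious local minimum agrees with $f_j$ on group $j$ for every $j$.
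\end{itemize}
\end{thm}

The proof in \cite{Liu} also considers polytope partitions that are not cut out by whole hyperplanes. They do not occur in its theorems, and nothing is claimed about them here.

\subsection{Proof Sketch}

\noindent\textbf{1. Isolate the samples of a set $T$.} Each gets a neuron of the last hidden layer that is inactive on all other samples.

\noindent\textbf{2. Obtain a local minimum.} Fit $T$ exactly and give the other samples their best constant. The risk is $r(T)$.

\noindent\textbf{3. Isolate one more sample.} Adding to $T$ a sample with positive loss lowers $r(T)$.

\noindent\textbf{4. Count.} Repeat step 3 for (b), and vary the weights of inactive neurons for (a).

\section{Proofs}

\subsection{Deep fully-connected ReLU networks}

\subsubsection{Isolate the samples of a set}\label{s1}

Let $T=\{n_1,\dots,n_k\}$ with $0\le k\le m$. Choose $w$ outside the finitely many hyperplanes $(x_i-x_n)^\perp$, $i\ne n$. For $j\in[k]$, let neurons $2j-1$ and $2j$ of the first layer compute $\sigma(\pm\langle w,x-x_{n_j}\rangle)$. Any layers between the first and the last hidden layer copy these nonnegative values. The sum of the $j$th pair is $q_j(x)=|\langle w,x-x_{n_j}\rangle|$, which is zero at $x_{n_j}$ and positive at every other input. Let neuron $j$ of the last hidden layer compute
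\begin{equation}\label{spike}
\sigma\big(1-Kq_j(x)\big),
\end{equation}
with $K$ so large that $Kq_j(x_i)>1$ whenever $i\ne n_j$. All unused hidden neurons get zero weights and bias $-1$. Then:
\begin{itemize}
\item[$(*)$] In the last hidden layer, neuron $j\in[k]$ outputs $1$ at $x_{n_j}$. For every other pair of a neuron of this layer and a sample, the pre-activation is negative.
\end{itemize}
Given $c,z_1,\dots,z_k\in\R^{d_y}$, put $b^L=c$ and let column $j$ of $W^L$ be $z_j-c$. The network predicts $z_j$ at $x_{n_j}$ and $c$ at all samples outside $T$. Taking the infimum over these vectors and using Assumption 2(ii) gives
\begin{equation}\label{upper}
\inf R\le r(T)\qquad\text{whenever }|T|\le m.
\end{equation}

\subsubsection{Obtain a local minimum}\label{s2}

By Assumption 2, we may choose each $z_j$ with $\ell_{n_j}(z_j)=0$, and $c$ minimizing $\sum_{i\notin T}\ell_i$. The resulting point $\theta_T$ has risk $r(T)$. The finitely many negative pre-activations in $(*)$ are continuous in the parameters, so they remain negative at every $\theta'$ near $\theta_T$. Such a $\theta'$ predicts its own output bias $c'$ at every sample outside $T$. Since losses are nonnegative,
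\begin{equation}\label{local}
R(\theta')\ge\frac1N\sum_{i\notin T}\ell_i(c')\ge r(T)=R(\theta_T).
\end{equation}
Hence $\theta_T$ is a local minimum.

\subsubsection{Isolate one more sample}

If $r(T)>0$, then the minimizer $c$ has $\ell_n(c)>0$ for some $n\notin T$. Therefore
\begin{equation}\label{descent}
r(T\cup\{n\})\le r(T)-\ell_n(c)/N<r(T).
\end{equation}
If also $|T|<m$, then \eqref{upper} applies to $T\cup\{n\}$, so $\theta_T$ is spurious. As $r(\emptyset)>0$, this already proves that spurious local minima exist.

\subsubsection{Count the minima}\label{s4}

For (a), set all hidden biases to $-1$, let $b^L$ minimize $\sum_i\ell_i$, and let the $D$ weights range over $(-\varepsilon,\varepsilon)$. For small $\varepsilon$, the first layer outputs zero on all samples, so all later hidden pre-activations equal $-1$. Thus $(*)$ holds with $T=\emptyset$, and by the last two steps every point of the cube is a spurious local minimum. A nontrivial rescaling changes some hidden bias, so no two of these points are homogeneous.

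For (b), start from $T_0=\emptyset$ and apply \eqref{descent} repeatedly. This gives sets with $|T_k|=k$ and
\[
r(T_0)>r(T_1)>\dots>r(T_{\kappa-1})>0 .
\]
The first $\min(m,\kappa)$ of them have fewer than $m$ elements.

For squared loss and $S=[N]\setminus T$ with $|S|\ge2$,
\[
Nr(T)=\sum_{i\in S}\|y_i\|^2-\frac1{|S|}\Big\|\sum_{i\in S}y_i\Big\|^2 .
\]
This polynomial in the labels involves $y_i$ exactly when $i\in S$. Different sets $S$ thus give different nonzero polynomials, whose values are distinct and positive outside a null set. For $|S|\le1$ we have $r(T)=0$. Counting the sets with $|T|<\min(m,N-1)$ completes the proof of Theorem \ref{fc}. \qed

\subsection{CNNs}

Only the construction of $q_j$ has to be changed. The patches cover the input, so any two inputs differ on some patch. Choose a filter $w$ that is orthogonal to none of the nonzero differences $x_i[p]-x_n[p]$. Let channels $2j-1$ and $2j$ of the first layer compute
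\[
\sigma\big(\pm\langle w,\,x[p]-x_{n_j}[p]\rangle\big).
\]
These two channels are nonnegative. On the input $x_i$, they both vanish at all positions if and only if $i=n_j$.

In each later convolutional or fully-connected layer before the last hidden one, let channel $t\le2k$ be the sum of the previous channel $t$ over the window, with bias zero. A sum, mean or maximum of nonnegative numbers is zero exactly when all of them are zero. Since the windows cover each layer, the property above survives all these layers and all pooling layers.

Let $q_j$ be the sum of all entries of the two channels just before the last hidden layer. Again $q_j$ is zero at $x_{n_j}$ and positive at the other inputs. The last hidden layer is fully connected, so it can compute \eqref{spike}, and $(*)$ holds. The rest of Sections \ref{s1}--\ref{s4} applies without change and proves Theorem \ref{cnn}. \qed

\medskip
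\noindent\textbf{Remark 1.} Suppose that, unlike in \cite{Liu}, biases are shared across positions. Theorem \ref{cnn} still holds if there are two fully-connected hidden layers and some setting of the earlier layers keeps the inputs distinct: apply Section \ref{s1} to the resulting features. Some such condition is then necessary. With $1\times1$ filters and global pooling, inputs that differ by a permutation of positions behave like equal inputs.

\subsection{Affine pieces and other activations}

This subsection proves the supplementary Theorem \ref{pl}. Let $\tau_1$ be interior to a piece of $\phi$ with nonzero slope. Let $\tau_0$ be a breakpoint with left slope $\alpha$ and right slope $\beta\ne\alpha$, and put $\lambda=\alpha/(\beta-\alpha)$. For bounded $t$ and small $\varepsilon>0$, the values $\phi(\tau_1+\varepsilon t)$ and $\phi(\tau_0+\varepsilon t)$ equal
\[
t\qquad\text{and}\qquad\sigma(t)+\lambda t,
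\]
up to invertible affine changes that the next layer can undo. On the data, each neuron can thus serve as a \emph{linear neuron} or as a \emph{kink neuron} with argument $t$. A pair, one of each kind, provides $\sigma(t)$, $\sigma(-t)$ and $|t|$. Below, hidden layers after the second pass on the output through $d_y$ linear neurons. Unused neurons have zero weights and bias $\tau_1$.

Suppose that the argument of every kink neuron has a constant nonzero sign on each group of samples. Then the pre-activations of any neuron on any one group lie in the interior of a single piece of $\phi$. This persists under small perturbations, so every nearby network agrees with an affine map on each group. If the network gives a best affine fit on each group, it is therefore a local minimum.

\medskip
\noindent\emph{Part (a).} Compute the best fit $f$ with linear neurons only. This is a local minimum, with all samples in one group. By Assumptions 1 and 2(ii), there are $n$ and $z$ with $\ell_n(z)<\ell_n(f(x_n))$. By continuity, we can perturb $f$ to an affine map $g$ whose first component $g_1$ is injective on the inputs and which satisfies
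\[
\ell_n(z)+\sum_{i\ne n}\ell_i(g(x_i))<\sum_i\ell_i(f(x_i)).
\]
Put $t=g_1(x)-g_1(x_n)$, $u=1-K|t|$ and $v=z-g(x_n)$. Let the first layer compute $g$ and $\sigma(t)+\lambda t$. Since $|t|=2\sigma(t)-t$, the value $u$ is an affine function of these. Let the second layer compute $g-\lambda uv$ and $\sigma(u)+\lambda u$. Each layer uses $d_y+1$ neurons, and the output can be $g+\sigma(u)v$. For large $K$, this equals $z$ at $x_n$ and $g$ at the other inputs. Its risk is lower than that of $f$.

\medskip
\noindent\emph{Part (b).} Write the hyperplanes as $\{a_e=0\}$, $e\in[H]$, with $a_e$ affine, and let $\eta_{je}=\pm1$ be the sign of $a_e$ on group $j$. Then $q_j=\sum_e\sigma(-\eta_{je}a_e)$ is zero on group $j$ and positive at all other inputs. With $\mathbf 1$ the all-ones vector, put
\[
F=\sum_{j=1}^P\sigma\big(f_j+(C-Kq_j)\mathbf 1\big)-C\mathbf 1 .
\]
Choose $C$, and then $K$, so large that the $j$th argument of $\sigma$ is componentwise positive on group $j$ and componentwise negative on the other groups. Then $F=f_j$ on group $j$. Computing $F$ takes $Pd_y+2H$ neurons in the first layer and $2Pd_y$ in the second. The sign condition holds, so this network is a local minimum.

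Since the total loss is positive, there are $n$ and $z$ with $\ell_n(z)<\ell_n(F(x_n))$. Take $w$ as in Section \ref{s1}. One more pair of neurons in each of the two layers adds
\[
\sigma\big(1-K'|\langle w,x-x_n\rangle|\big)\,\big(z-F(x_n)\big)
\]
to $F$. For large $K'$, this changes only the prediction at $x_n$ and lowers the risk. \qed

\section{Conclusion}

The existence and growth of spurious local minima in deep ReLU networks and CNNs follow from two facts. Samples on which the last hidden layer is strictly inactive can locally change their predictions only together. A distant choice of weights can change the prediction of any one of them alone. The argument says nothing about how often gradient methods reach these minima, which remains a separate question.

\end{document}
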